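# Least Squares, Random Sections, and Gel'fand n-Widths

Claude

*Autonomous unpublished manuscript*

**Abstract**

A function in a convex, compact, centrosymmetric class $\mathcal F$ is observed in Gaussian white noise of level $\sigma$ and estimated by least squares. In infinite dimensions the isonormal process is assumed continuous on $\mathcal F$. We prove converses to the classical risk bounds when $\mathcal F$ is uniformly nonsquare, as is every linear image of a uniformly convex ball.

If the entropy numbers also satisfy a doubling condition, the worst-case risk is equivalent to $\inf_n(r_n^2+n\sigma^2)$, where $r_n$ is the radius of a random section of codimension $n$. On such an infinite-dimensional class, least squares attains the minimax rate if and only if the Gel'fand widths decay, between any two indices, at a power rate exceeding $1/2$. With $N$ samples and entropy numbers of order $n^{-\alpha}$, $\alpha<1/2$, the risk on such a class has exactly the suboptimal order $N^{-\alpha}$.

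Without doubling, the Gel'fand widths still bound the risk from below up to one logarithm, and this logarithm is necessary. Without nonsquareness, that bound can fail by a power of the dimension.

**Key Words and Phrases.** White noise model. Least squares. Minimax risk. Gel'fand n-widths. Random sections. Uniformly nonsquare spaces.

## 1 Introduction

Let $\mathcal F\ne\{0\}$ be a convex, compact, centrosymmetric subset of a Hilbert space, and let $N\le\infty$ be the dimension of its span. For an unknown $f\in\mathcal F$ we observe
$$Y(g)=\langle f,g\rangle+\sigma Z(g),$$
where $Z$ is the isonormal process. Following Donoho (1990), we assume throughout that $Z$ has continuous paths on $\mathcal F$. This is automatic when $N<\infty$. The least squares estimate $\hat f$ maximizes $Y(g)-\|g\|^2/2$ over $\mathcal F$. Put $R_{LS}^*(\sigma)=\sup_{\mathcal F}E\|\hat f-f\|^2$, and let $R^*(\sigma)$ be the minimax risk among all estimates.

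The Gel'fand width $d^n$ is the infimum of
$$\sup\{\|g\|:\ g\in\mathcal F,\ L_1g=\dots=L_ng=0\}\tag{1}$$
over linear functionals $L_i$ continuous on $\mathcal F$. Donoho bounded $R^*_{LS}$ above in terms of these widths. When $d^n\asymp n^{-\alpha}$ with $\alpha>1/2$, his bound has the order of
$$G(\sigma)=\inf_{n\ge0}\ \{(d^n)^2+n\sigma^2\}.$$
He asked when least squares is efficient, and whether the widths also bound its risk from below (his Sections 7 and 8.1). We answer both questions for a large family of classes.

Following James (1964), call $\mathcal F$ *$\eta$-nonsquare*, $0<\eta\le1/2$, if
$$f,g\in\mathcal F\quad\Longrightarrow\quad \tfrac12(f+g)\in(1-\eta)\mathcal F\ \text{ or }\ \tfrac12(f-g)\in(1-\eta)\mathcal F .$$
Every uniformly convex ball has this property, and it passes to linear images with the same $\eta$. It therefore holds for $L_p$ Sobolev balls with $1<p<\infty$, and for their projections and samples.

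Let $e_n$ be the least radius at which $2^n$ balls cover $\mathcal F$. Call $\mathcal F$ *$\kappa$-regular*, $0<\kappa\le 1$, if $e_{2n}\ge\kappa e_n$ for all integers $1\le n\le N$.

Finally, let $r_n$ be the (least) median of (1) when the $L_i$ are independent copies of $Z$. Thus $d^n\le r_n$.

**Theorem 1** *Let $\mathcal F$ be $\eta$-nonsquare and $\kappa$-regular. For all $\sigma>0$, with constants depending only on $\eta$ and $\kappa$,*
$$R^*_{LS}(\sigma)\asymp\inf_{n\ge0}\ \{r_n^2+n\sigma^2\}.$$

The risk of the best orthogonal series estimate is given by the same formula with Kolmogorov widths in place of $r_n$. Theorem 1 identifies the width that belongs to least squares: the error of noiseless recovery from *random* information. It leads to a criterion for efficiency.

**Theorem 2** *Let $\mathcal F$ be infinite-dimensional, $\eta$-nonsquare and $\kappa$-regular. The following are equivalent.*

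(i) *$R^*_{LS}(\sigma)\asymp R^*(\sigma)$ as $\sigma\to0$.*

(ii) *For some $\alpha>1/2$ and $C$, $\ d^m\le C(n/m)^\alpha d^n$ whenever $m\ge n\ge1$.*

(iii) *For some $\alpha>1/2$ and $C$, $\ e_m\le C(n/m)^\alpha e_n$ whenever $m\ge n\ge1$.*

*In that case $e_n\asymp d^n\asymp r_n$ and $R^*_{LS}\asymp R^*\asymp G$.*

Theorem 1 implies $R^*_{LS}\gtrsim G$. If regularity is dropped, exactly one logarithm can be lost.

**Theorem 3** *There is a universal $C$ such that every $\eta$-nonsquare class satisfies*
$$G(\sigma)\le C\eta^{-2}\,R^*_{LS}(\sigma)\,\log\big(2+R^*_{LS}(\sigma)/\sigma^2\big).\tag{2}$$
*Conversely, for a fixed $\eta>0$ and every large $n$, there is an $\eta$-nonsquare class with $R^*_{LS}(1)\lesssim n$ and $G(1)\gtrsim n\log n$.*

What does this say about finite samples? For $N$ observations and $e_n\asymp n^{-\alpha}$, the bounds of van de Geer (1990) and Birgé and Massart (1993) give the minimax rate $N^{-2\alpha/(2\alpha+1)}$ when $\alpha>1/2$, but only $N^{-\alpha}$ when $\alpha<1/2$. Section 6 shows that the slower rate is the true rate on *every* nonsquare class with this entropy.

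Suboptimality has previously been established family by family. Examples include:

- the constructions of Birgé and Massart;
- ellipsoids (Zhang, 2013);
- $\ell_p$ balls (Prasadan and Neykov, 2024; Aolaritei et al., 2025);
- convex and Lipschitz regression (Kur et al., 2024; arXiv:2612.35456).

For general convex sets, Chatterjee (2014) expresses the error at a given $f$ through local Gaussian widths, and Shang (2026) develops instance-specific rates. Closest to our work, Prasadan and Neykov characterize efficiency by a Lipschitz property of the local width as a function of $f$. These descriptions require knowledge of $\mathcal F$ near each of its points. We use the easy half of the Lipschitz criterion. The new step is to compare the fits for the noises $Z$ and $-Z$, which locates a difficult $f$ without any calculation particular to the class.

Sections 2–4 prove Theorem 1, Section 5 proves (2), and Section 7 proves Theorem 2. Section 8 contains the counterexamples.

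## 2 Least Squares and Random Sections

Write $B$ for the Hilbert unit ball, $|\cdot|_{\mathcal F}$ for the norm with unit ball $\mathcal F$, and $D=\max_{\mathcal F}\|g\|=d^0=r_0$. The continuous version of $Z$ is almost surely linear on the span of $\mathcal F$. Define
$$\omega(\delta)=E\max_{\mathcal F\cap\delta B}Z,\qquad S=\max_{g\in\mathcal F}\{\sigma Z(g)-\|g\|^2/2\},\qquad M=ES .$$
Note that $M\le N\sigma^2/2$.

We use the Gaussian Poincaré inequality, $\operatorname{Var}\Phi\le E\|\nabla\Phi\|^2$. This and the other Gaussian inequalities below pass from finite index sets to compact ones by continuity of the paths.

For every $\delta>0$,
$$\sigma\omega(\delta)-\frac{\delta^2}2\ \le\ M\ \le\ \sigma\omega(\delta)+\frac{\sigma^2\omega(\delta)^2}{2\delta^2}+\frac{\sigma^2}2.\tag{3}$$
The left side is immediate. For the right side, let $\Omega=\max_{\mathcal F\cap\delta B}Z$. Then $Z(g)\le\Omega\max(1,\|g\|/\delta)$ on $\mathcal F$, so $S\le\sigma\Omega+\sigma^2\Omega^2/(2\delta^2)$. Also $\operatorname{Var}\Omega\le\delta^2$. Applying the left side to a segment gives $M\ge\min(D,\sigma)^2/4$.

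The error $h=\hat f-f$ satisfies $\|h\|^2\le\sigma Z(h)$, by the first-order condition at $\hat f$. Since $h/2\in\mathcal F$, we get $S\ge3\|h\|^2/8$. This yields the classical upper bound in the form
$$R^*_{LS}\le4\min(D^2,M).\tag{4}$$

The next statement is essentially known; compare Pajor and Tomczak-Jaegermann (1986) and Gordon (1988).

**Proposition 1** *If $n\ge2(2+\omega(\delta)/\delta)^2$, then $r_n\le\delta$. Moreover, with universal constants,*
$$\inf_{n\ge0}\{r_n^2+n\sigma^2\}\asymp\min(D^2,M).$$

*Proof.* Let $A=(Z_1,\dots,Z_n)$ consist of independent copies of $Z$. Gordon's inequalities (1985, 1988) give, for $\delta\le D$,
$$E\min_{g\in\mathcal F,\ \|g\|=\delta}\|Ag\|\ge\delta\sqrt{n/2}-\omega(\delta),\qquad
E\min_{\|u\|=1}\ \max_{g\in\mathcal F\cap\delta B}\langle u,Ag\rangle\ge\omega(\delta)-\delta\sqrt n .$$
Both random variables have variance at most $\delta^2$.

Under the stated condition on $n$, the first variable is positive with probability at least $3/4$, so $r_n\le\delta$. For $\delta>D$ this conclusion is trivial. If $D>\sigma$, take $\delta=\sqrt M$. By (3), some $n\lesssim M/\sigma^2$ suffices, so the infimum is $\lesssim M$. It is always at most $D^2$, and $D^2\le4M$ if $D\le\sigma$.

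For the reverse bound, fix $n\ge1$ and let $\delta=\max(3r_n,\sigma\sqrt n)$. If $D<2\delta$ there is nothing to prove. Otherwise choose $g_0\in\mathcal F$ of norm $2\delta$.

Suppose $\omega(\delta)\ge8\delta\sqrt n$. With probability at least $8/9$, the set $A(\mathcal F\cap\delta B)$ contains the ball of radius $4\delta\sqrt n$. With probability at least $3/4$, that ball contains $Ag_0$. So with probability above $1/2$, we have $Ag=Ag_0$ for some $g\in\mathcal F\cap\delta B$. Then $(g_0-g)/2\in\mathcal F\cap\ker A$ has norm at least $\delta/2>r_n$, a contradiction. Hence $\omega(\delta)<8\delta\sqrt n$, and (3) gives $M\lesssim\delta^2$. □

We also need a standard consequence of Fano's and Le Cam's inequalities (Tsybakov, 2009, Chapter 2). If $\mathcal F\cap sB$ contains $2^n$ points at mutual distances at least $\lambda s$, with $n\ge1$, then
$$R^*\ge c\lambda^2\min(s^2,n\sigma^2).\tag{5}$$
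To obtain it, shrink the points toward $0$ until their norms are at most a small multiple of $\sigma\sqrt n$. In particular, $R^*\gtrsim\min(D^2,\sigma^2)$.

## 3 Reflecting the Noise

If least squares does much better than (4), the class must lie close to a cone of directions in which it is very long.

**Proposition 2** *Let $\mathcal F$ be $\eta$-nonsquare and put $\varepsilon^2=R^*_{LS}(\sigma)$. Suppose $M\ge4\varepsilon(\varepsilon+\sigma)$. Set*
$$a=\frac{2\varepsilon}\eta,\qquad \rho=\frac{\eta M}{2\varepsilon},\qquad \mathcal C=\{u:\ \rho\,|u|_{\mathcal F}\le\|u\|\}.$$
*Then every $g$ in the span of $\mathcal F$ is within distance $a|g|_{\mathcal F}$ of a point of $\mathcal C$.*

*Proof.* For $f\in\mathcal F$ define
$$\psi(f)=E\max_{g\in\mathcal F}\{\sigma Z(g)-\|g-f\|^2/2\}.$$
The maximizer is $\hat f$, and $\psi(0)=M$. Using $\hat f$ as a competitor at another point $f'$ gives
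$$\psi(f')\ge\psi(f)-\varepsilon\|f'-f\|-\|f'-f\|^2/2.$$
Sum this along finer and finer subdivisions of the segment from $0$ to $f$. We obtain
$$\psi(f)\ge M-\varepsilon\|f\|.\tag{6}$$

Let $g_+$ and $g_-$ be the maximizers for $Z$ and $-Z$. Put $m=(g_++g_-)/2$ and $h=(g_+-g_-)/2$. Since $Z$ and $-Z$ have the same law, the parallelogram identity gives
$$\psi(f)=E\{\sigma Z(h)-\|h\|^2/2-\|m-f\|^2/2\},\qquad E\|h\|^2+E\|m-f\|^2\le\varepsilon^2 .$$
As $h\in\mathcal F$, we always have $\sigma Z(h)-\|h\|^2/2\le S$.

Suppose that $f$ is at distance more than $2\varepsilon$ from $(1-\eta)\mathcal F$. The event $\mathcal E=\{\|m-f\|\le2\varepsilon\}$ has probability at least $3/4$. On $\mathcal E$ we have $m\notin(1-\eta)\mathcal F$, so nonsquareness forces $h/(1-\eta)\in\mathcal F$. Therefore, on $\mathcal E$,
$$\sigma Z(h)-\frac{\|h\|^2}2\le(1-\eta)S+\frac{\eta\|h\|^2}{2(1-\eta)}\le(1-\eta)S+\eta\|h\|^2 .$$
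It follows that $\psi(f)\le M-\eta E[S1_{\mathcal E}]+\eta\varepsilon^2$.

The gradient of $S$ with respect to the noise is $\sigma$ times the least squares estimate at $f=0$. Hence $\operatorname{Var}S\le\sigma^2\varepsilon^2$, and $E[S1_{\mathcal E}]\ge3M/4-\sigma\varepsilon$. By the hypothesis on $M$,
$$\psi(f)\le M-\eta M/2 .$$
Comparison with (6) gives $\|f\|\ge\rho$. We have proved:

> Every $f\in\mathcal F$ with $\|f\|<\rho$ lies within $2\varepsilon$ of $(1-\eta)\mathcal F$.

Now put $g_0=g$. If $g_k\notin\mathcal C$, apply this statement to $g_k/|g_k|_{\mathcal F}$. It produces $g_{k+1}$ with
$$|g_{k+1}|_{\mathcal F}\le(1-\eta)|g_k|_{\mathcal F},\qquad \|g_{k+1}-g_k\|\le2\varepsilon|g_k|_{\mathcal F}.$$
The sequence either stops in $\mathcal C$ or converges to $0\in\mathcal C$. The total distance travelled is at most $a|g|_{\mathcal F}$. □

## 4 Entropy Numbers and the Exact Order of the Risk

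Constants in this section depend only on $\eta$ and $\kappa$. By compactness and projection, an optimal cover of $\mathcal F$ exists with centres in $\mathcal F$. Consequently
$$\mathcal F\text{ is covered by }2^n\text{ translates of }2(\mathcal F\cap e_nB).\tag{7}$$

**Lemma 1** *If $\mathcal F$ is $\kappa$-regular and $1\le n\le N$, then $\mathcal F\cap e_nB$ contains $2^n$ points at mutual distances at least $\kappa e_n/4$. Moreover,*
$$\min(e_n^2,n\sigma^2)\lesssim R^*\lesssim e_n^2+n\sigma^2.\tag{8}$$

*Proof.* If there were no such points, a maximal separated set and (7) would give $e_{2n}\le\kappa e_n/2$. The lower bound in (8) now follows from (5). The upper bound is the usual one for least squares over a net of $2^n$ points. □

*Proof of Theorem 1.* By (4) and Proposition 1, it suffices to prove
$$\varepsilon^2=R^*_{LS}\gtrsim\min(D^2,M).\tag{9}$$
If $D\le\sigma$, this follows from (5). Otherwise $\varepsilon\gtrsim\sigma$. We may then assume that Proposition 2 applies and that
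$$\rho/a=\eta^2M/(4\varepsilon^2)\ge64/\kappa^3,$$
since otherwise $M\lesssim\varepsilon^2$.

Proposition 2 gives
$$\mathcal F\cap e_nB\subset\frac{e_n+a}{\rho}\,\mathcal F+aB .$$
Cover the scaled copy of $\mathcal F$ by $2^n$ balls and use (7). For $1\le n\le N$,
$$\kappa e_n\le e_{2n}\le2e_n(e_n+a)/\rho+2a .$$
This inequality fails if $e_n$ lies in $I=[8a/\kappa,\ \kappa\rho/8]$, where its right side is at most $3\kappa e_n/4$. The sequence cannot jump across $I$ either, because $e_{n+1}\ge\kappa e_n$ and $\kappa^2\rho/8\ge8a/\kappa$. Two cases remain.

In the first, $e_1<8a/\kappa$. Then $D\le2e_1\lesssim\varepsilon$.

In the second, $e_n>\kappa\rho/8$ for all $n\le N$. Then $N<\infty$ by compactness, and (8) gives $\varepsilon^2\gtrsim\min(\rho^2,N\sigma^2)$. Since $\rho=\eta M/(2\varepsilon)$ and $N\sigma^2\ge2M$, this implies $\varepsilon^2\gtrsim M$. □

Nonsquareness also forces the contributions of different scales to $\omega$ to accumulate. This is in the spirit of the refinements of Sudakov's inequality under type assumptions (Kühn, 1982). Define $\beta\in(0,1/2)$ by $4^{1-\beta}=4-\eta^2$.

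**Lemma 2** *Let $\mathcal F$ be $\eta$-nonsquare and $\kappa$-regular. Let $J\ge1$ be a power of $2$, let $n\ge4$, and suppose $n_j=2^jn\le N$ for $0\le j<J$. Then*
$$\omega(e_n)\gtrsim J^\beta\min_{0\le j<J}\sqrt{n_j}\,e_{n_j}.$$

*Proof.* We first show that
$$\tfrac12\big(|x+y|_{\mathcal F}^2+|x-y|_{\mathcal F}^2\big)\le(2-\eta^2/2)\big(|x|_{\mathcal F}^2+|y|_{\mathcal F}^2\big).\tag{10}$$
Take $|x|_{\mathcal F}=1$ and $|y|_{\mathcal F}=t\le1$. If $t\le1-\eta$, the left side is at most $(1+t)^2\le2(1+t^2)-\eta^2$. If $t>1-\eta$, it is at most $\frac12[(1+t)^2+(2-2\eta)^2]\le2(1+t^2)-\eta$. Either bound gives (10).

Choose $X_j$ uniformly from the $2^{n_j}$ points of Lemma 1 and multiply it by a random sign, all choices being independent. Put $X=\sum_{j<J}X_j$. Dyadic iteration of (10) gives $E|X|_{\mathcal F}^2\le J^{2-2\beta}$, while $E\|X\|^2\le Je_n^2$. Thus $X/(2J^{1-\beta})$ lies in $T=\mathcal F\cap e_nB$ with probability at least $1/2$. Let $\mu$ be its law conditional on this event.

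A ball of radius $\kappa e_{n_j}/10$ contains $X_j$ with probability at most $2^{-n_j}$. By independence the same holds for $X$. So every ball of radius $s_j=\kappa e_{n_j}/(20J^{1-\beta})$ has $\mu$-mass at most $2^{1-n_j}$.

The majorizing measure theorem (Talagrand, 2014, Chapter 2) supplies sets $T_l$ of at most $2^{2^l}$ points such that
$$\sup_{g\in T}\sum_{l\ge0}2^{l/2}\operatorname{dist}(g,T_l)\lesssim\omega(e_n).$$
For each $j$ choose $l$ with $n_j/4<2^l\le n_j/2$. These indices are distinct. The points within $s_j$ of $T_l$ have mass at most $2^{1-n_j/2}\le1/2$. Integrating against $\mu$ gives $\sum_j\sqrt{n_j}\,s_j\lesssim\omega(e_n)$. □

## 5 Lower Bounds from Gel'fand n-Widths

Without regularity, the cone $\mathcal C$ may really be present. But it is almost closed under addition. By Proposition 2, with $\tau=a/\rho$, for any $u,v\in\mathcal C$ there is $w\in\mathcal C$ with
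$$\|u+v-w\|\le\tau(\|u\|+\|v\|).\tag{11}$$
We show that for small $\tau$ the cone is close to a subspace. The following dyadic argument goes back to Kalton (1978).

**Lemma 3** *Let $m=2^k$, let $u_1,\dots,u_m\in\mathcal C$, and let the $z_i$ be independent $N(0,1)$. With $\gamma_k=(1+\sqrt2\tau)^k-1$,*
$$E\operatorname{dist}\Big(\sum z_iu_i,\ \mathcal C\Big)^2\le\gamma_k^2\sum\|u_i\|^2 .$$

*Proof.* Condition on the $|z_i|$ and absorb them into the $u_i$, so that the coefficients are random signs. Put $s^2=\sum\|u_i\|^2$. We construct an odd, $\mathcal C$-valued function $U$ of the signs whose root mean square distance from the sum is at most $\gamma_ks$. The case $k=0$ is trivial.

Given such functions $U_1,U_2$ for two halves of length $2^k$, their errors are independent and centred. So $U_1+U_2$ has error at most $\gamma_ks$. Use (11) to choose $U\in\mathcal C$ near $U_1+U_2$, making opposite choices for opposite sign patterns. This adds at most $\sqrt2\tau(1+\gamma_k)s$ to the error. □

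*Proof of (2).* Constants here are universal. If $D\le\sigma$, then $G\le D^2\lesssim R^*$. Otherwise $\varepsilon^2=R^*_{LS}\gtrsim\sigma^2$. Put $\Lambda=\log(2+\varepsilon^2/\sigma^2)$.

Let $c_0$ be the value of $c\lambda^2$ in (5) at $\lambda=1/75$. Let $m=2^k\ge2$ be the least power of two exceeding $\varepsilon^2/(c_0\sigma^2)$. Then $m\sigma^2\lesssim\varepsilon^2$ and $k\lesssim\Lambda$.

Proposition 1 gives $G\lesssim M$, so we may assume $M\ge C_1\eta^{-2}\Lambda\varepsilon^2$ for a large constant $C_1$. Then Proposition 2 applies and $\tau\le4/(C_1\Lambda)$. We choose $C_1$ so that $\gamma_k\le1/100$ and $c_0\rho^2>\varepsilon^2$.

We claim that some subspace $V$ of dimension less than $m$ satisfies
$$\operatorname{dist}(u,V)\le\|u\|/2\qquad(u\in\mathcal C).$$
If not, select unit vectors $u_1,\dots,u_m\in\mathcal C$, each at distance more than $1/2$ from the span of its predecessors. On their span, $X=m^{-1/2}\sum z_iu_i$ has density at most $2^m(m/2\pi)^{m/2}$. Hence any ball of radius $r$ contains $X$ with probability at most $(2\sqrt e\,r)^m$.

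By Lemma 3, with probability at least $1/2$ we have both $\|X\|\le2$ and $\operatorname{dist}(X,\mathcal C)\le1/50$. Take a maximal $1/25$-separated subset of $\mathcal C\cap3B$. The balls of radius $3/50$ around its points contain $X$ on this event, and each has probability at most $4^{-m}$. So there are at least $2^m$ such points.

Multiplied by $\rho/3$, these points lie in $\mathcal F\cap\rho B$ and are $\rho/75$-separated. Now (5) gives $R^*\ge c_0\min(\rho^2,m\sigma^2)>\varepsilon^2$, which is impossible. This proves the claim.

If $g\in\mathcal F\cap V^\perp$, choose $u\in\mathcal C$ within $a$ of $g$. Then
$$\|g\|=\operatorname{dist}(g,V)\le a+(\|g\|+a)/2,$$
so $\|g\|\le3a$. Therefore $G\le9a^2+m\sigma^2\lesssim\eta^{-2}\varepsilon^2$. □

## 6 Application: Sampled Data

Consider the regression model $y_i=f(t_i)+sz_i$, $1\le i\le N$, with loss $N^{-1}\sum(\hat f(t_i)-f(t_i))^2$. Dividing by $\sqrt N$ gives our model, with a class $\mathcal F_N\subset\mathbb R^N$ and $\sigma=s/\sqrt N$.

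**Corollary 1** *Fix $s,\eta,\alpha>0$. Let $\mathcal F_N\subset\mathbb R^N$ be centrosymmetric, $\eta$-nonsquare convex bodies with $e_n\asymp n^{-\alpha}$ for $1\le n\le2N$, uniformly in $N$. As $N\to\infty$, we have $R^*\asymp N^{-2\alpha/(2\alpha+1)}$, while*
$$R^*_{LS}\asymp\begin{cases}N^{-2\alpha/(2\alpha+1)},&\alpha>1/2,\\ N^{-\alpha},&\alpha<1/2.\end{cases}$$
*For $\alpha=1/2$, $\ N^{-1/2}(\log N)^\beta\lesssim R^*_{LS}\lesssim N^{-1/2}\log N$. Thus least squares attains the minimax rate exactly when $\alpha>1/2$.*

*Proof.* The classes are uniformly regular, and (8) gives $R^*$. By (4) and (9) it remains to estimate $M$. We use Dudley's (1967) chaining bound in the form
$$\omega(\delta)\lesssim\delta\sqrt n+\sum_{j\ge0,\ 2^jn\le N}\sqrt{2^jn}\;e_{2^jn}\qquad(1\le n\le N).\tag{12}$$
In finite dimensions the last link of the chain is bounded by Cauchy–Schwarz.

If $\alpha>1/2$, then $\omega(e_n)\lesssim\sqrt n\,e_n$, and (3) gives $M\lesssim e_n^2+n\sigma^2$. Take $n\asymp N^{1/(2\alpha+1)}$. If $\alpha\le1/2$, the upper bounds follow from $M\le\sigma\omega(D)$ and (12) with $n=1$.

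For the lower bounds we use (3) and Lemma 2. When $\alpha<1/2$, take $n=N$ and $J=1$ to get $M\ge cN^{-\alpha}-CN^{-2\alpha}$. When $\alpha=1/2$, take $n=\lceil\sqrt N\rceil$ and $J\asymp\log N$ to get $M\ge N^{-1/2}(c(\log N)^\beta-C)$. □

For example, take the Sobolev ball $\sum_{|k|\le m}\|\partial^kf\|_p^p\le1$ on $[0,1]^d$, with $1<p<\infty$ and $m>d/p$, sampled on a regular grid. It is nonsquare, with $\eta$ depending only on $p$.

The sup-norm entropy bound of Birman and Solomjak (1967) gives $e_n\lesssim n^{-m/d}$. For $n\le2N$, disjointly supported bumps place in $\mathcal F_N$ a box of dimension $\asymp n$ with sides $\gtrsim n^{-m/d-1/2}$. A volume comparison then gives $e_n\gtrsim n^{-m/d}$.

Hence least squares over this ball is rate-optimal if and only if $2m>d$. For $W^{1,4}([0,1]^3)$ its risk has order $N^{-1/3}$, against the minimax order $N^{-2/5}$.

## 7 Efficiency of Least Squares

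In this section $N=\infty$, and constants may depend on $\mathcal F$. Under regularity, Carl's (1981) inequality holds term by term.

**Lemma 4** *If $\mathcal F$ is $\kappa$-regular, then $e_n\lesssim d^n$.*

*Proof.* Let $A=(L_1,\dots,L_n)$ give the value $d$ in (1). Put $\lambda=\kappa/16$ and $m=\lceil n\log_2(1+2/\lambda)\rceil+1$, and let $T=\mathcal F\cap e_mB$.

By volume, $A(T)$ is covered by at most $(1+2/\lambda)^n<2^m$ sets $Ag_i+\lambda A(T)$ with $g_i\in T$. So every $g\in T$ can be written $g_i+\lambda g'+h$, with $g'\in T$ and $h\in3\mathcal F\cap\ker A$. Thus $\|g-g_i\|\le\lambda e_m+3d$.

Two of the $2^m$ points of Lemma 1 share the same $g_i$. This gives $d\ge\kappa e_m/48\gtrsim e_n$. □

*Proof of Theorem 2.* The necessity of (iii) is the new part. The other implications follow classical lines.

(i) ⇒ (iii). Take $\sigma=e_n/\sqrt n$ with $n$ large. By (i), (8) and (9), $M\lesssim e_n^2$. Put $v_n=\omega(e_n)$. Then (3) gives $v_n\lesssim\sqrt n\,e_n$, and Lemma 2 with $J=1$ gives the reverse inequality.

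Since $v_n$ is nonincreasing, Lemma 2 now shows that $v_n\ge cJ^\beta v_{2^Jn}$, with $c$ independent of $J$ and $n$. Fix $J$ with $cJ^\beta\ge2$. Iteration yields (iii) with $\alpha=1/2+1/J$.

(iii) ⇒ (i), (ii). By (12), $\omega(e_n)\lesssim\sqrt n\,e_n$. Proposition 1 gives $r_{bn}\le e_n$ for a fixed integer $b$. Regularity and Lemma 4 then give $e_n\asymp d^n\asymp r_n$, which proves (ii).

For small $\sigma$, let $n$ be the largest index with $e_n^2>n\sigma^2$. By Theorem 1 and (8),
$$G\asymp R^*_{LS}\lesssim e_{n+1}^2+(n+1)\sigma^2\le4n\sigma^2\lesssim R^* .$$

(ii) ⇒ (iii). Let $K$ be a power of two. In (12), bound the entropy numbers of index below $Kn$ by $e_n$, and the rest by Lemma 4 and (ii). With
$$\delta=\sqrt K\,e_n+K^{1/2-\alpha}d^n,$$
we obtain $\omega(\delta)\le C\delta\sqrt n$, with $C$ independent of $K$. Hence $d^{bn}\le\delta$ for an integer $b\ge2$ independent of $K$.

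By regularity, the ratios $q_n=d^n/e_n$ satisfy $q_{bn}\le C'(\sqrt K+K^{1/2-\alpha}q_n)$. For large $K$ this bounds $q_n$ along the powers of $b$, and so for all $n$. Thus $d^n\asymp e_n$, and (iii) follows. □

## 8 Discussion

### 8.1 Classes containing squares

Some geometric hypothesis is needed. On a hyperrectangle, least squares clips each coordinate, and it is within a constant of minimax however slowly the sides decay.

The bound (2) can fail as well. Let $\mathcal F=B_1^N+bB_2^N$, with $b=N^{-1/6}$ and $\sigma=N^{-1/3}$. Projection on $\mathcal F$ differs by at most $b$ from projection on $B_1^N$. The latter is 1-Lipschitz and has risk at most $2\sigma E\|z\|_\infty$ on $B_1^N$. Therefore
$$R^*_{LS}\lesssim N^{-1/3}\sqrt{\log N}.$$

On the other hand, let $P$ be an orthogonal projection of rank $n\le N^{2/3}$. Some coordinate vector $\phi_i$ has $\|P\phi_i\|\le b$. Then $(I-P)\phi_i\in\mathcal F\cap\ker P$, so $(d^n)^2\ge1-b^2$. For larger $n$ we have $n\sigma^2\ge1$. Hence $G\ge1-b^2$.

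### 8.2 The logarithm is necessary

We complete the proof of Theorem 3. The idea is to build a cone that is closed under addition to accuracy $1/\log n$, yet far from every subspace of moderate dimension. The construction adapts the twisted sums of Kalton and Peck (1979), in the real interpolation form of Jawerth, Rochberg and Weiss (1986). All constants are universal, and $\|\cdot\|$ is the Euclidean norm.

*The construction.* Let $L=\lceil n^{3/2}\rceil$ and $J=\lfloor\frac1{16}\log_2n\rfloor$. For an $n\times L$ matrix $A$ with independent $N(0,1/n)$ entries and a symmetric bounded set $T$, Liaw et al. (2017) prove
$$E\sup_{x\in T}\big|\|Ax\|-\|x\|\big|\lesssim n^{-1/2}E\sup_TZ .$$
Take for $T$ the unit ball of $\ell_{4/3}^L$, for which $E\sup_TZ\lesssim L^{1/4}$. After polarization we can fix $A$ such that, for all $x$,
$$\|Ax\|\le\|x\|+C4^{-J}\|x\|_{4/3},\qquad \|(A^{\mathsf T}A-I)x\|_4\le C4^{-J}\|x\|_{4/3}.\tag{13}$$

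For $w=(x_0,\dots,x_J,v)$, with $x_j\in\mathbb R^L$ and $v\in\mathbb R^n$, define
$$|w|^2=\sum_{j=0}^J\big(4^{-j}\|x_j\|_{4/3}^2+4^j\|x_j\|_4^2\big)+\|v\|^2+4^J\|A^{\mathsf T}v\|_4^2,$$
$$Qw=A\sum x_j+v,\qquad \xi=\sum(1-j/J)x_j,\qquad Uw=(Qw-A\xi,\ \xi)\in\mathbb R^{n+L}.$$

Hölder's inequality gives the implication
$$\|s_k\|_{4/3}\le2^kb_k,\quad\|s_k\|_4\le2^{-k}b_k\quad\Longrightarrow\quad\Big\|\sum s_k\Big\|^2\le3\sum b_k^2,\tag{14}$$
since $|\langle s_k,s_l\rangle|\le2^{-|k-l|}b_kb_l$. Both $\xi$ and $\sum x_j$ have $\ell_{4/3}$ norm $\lesssim2^J|w|$. So (13) and (14) yield
$$\|Qw\|\lesssim|w|,\qquad \|Qw\|\lesssim\|Uw\|+2^{-J}|w|.\tag{15}$$

*(a) Every $y\in\mathbb R^n$ equals $Qw$ for some $w$ with $|w|\lesssim\|y\|$.*

By (13) and Hahn–Banach, $A^{\mathsf T}y=\zeta+\zeta'$ with $\|\zeta\|\le\|y\|$ and $\|\zeta'\|_4\lesssim4^{-J}\|y\|$. Let $\zeta^*$ be the decreasing rearrangement of $|\zeta|$. Let $x_j$ be the part of $\zeta$ with ranks in $[16^j,16^{j+1})$.

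The numbers $a_j=4^j\zeta^*_{16^j}$ satisfy $\sum a_j^2\lesssim\|y\|^2$. Also $\|x_j\|_{4/3}\lesssim2^ja_j$ and $\|x_j\|_4\lesssim2^{-j}a_j$. Set $x=\sum_{j\le J}x_j$ and $v=y-Ax$. Then $\|v\|\lesssim\|y\|$, and
$$A^{\mathsf T}v=(\zeta-x)+\zeta'+(I-A^{\mathsf T}A)x$$
has $\ell_4$ norm $\lesssim2^{-J}\|y\|$. This proves (a).

*(b) If $Qw=0$, then $\|Uw\|\lesssim|w|/J$.*

Let $|w|=1$, and let $a_j^2$ now denote the $j$th summand in $|w|^2$. The vector $x=\sum x_j$ equals $(I-A^{\mathsf T}A)x-A^{\mathsf T}v$, so $\|x\|_4\lesssim2^{-J}$. The partial sums
$$s_k=\sum_{j\le k}x_j=x-\sum_{j>k}x_j$$
therefore satisfy the hypotheses of (14), with $b_k=C2^{k-J}+\sum_j2^{-|j-k|}a_j$. Here $\sum_{k<J}b_k^2\lesssim1$. Since $\xi=J^{-1}\sum_{k<J}s_k$, we get $\|\xi\|\lesssim1/J$. By (13), $\|A\xi\|\lesssim1/J$ too. This proves (b).

Put $\rho=J\sqrt n$ and $\mathcal F_0=\{\rho Uw:|w|\le1\}$, with associated norm $|\cdot|_0$. Given $g=\rho Uw$ with $|w|\le2$, use (a) to choose $w'$ with $Qw'=Qw$. By (b) and (15), $g'=\rho Uw'$ satisfies
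$$\|g-g'\|\le C_2\sqrt n,\qquad |g'|_0\lesssim(\|g\|+\sqrt n)/\rho.\tag{16}$$

Finally let $b=nJ/\sqrt L$, so that $b\le\sqrt n$ for large $n$. Our class is
$$\mathcal F=\{u+t:\ u\in\mathcal F_0,\ \|t\|\le b(1-|u|_0/2)\}.$$

*The class is nonsquare.* It is a linear image of the unit ball of the norm $\max(|w|,\ |w|/2+\|t\|/b)$. The norm $|w|$ embeds isometrically in the $\ell_2$-sum of countably many copies of $\ell_{4/3}$, $\ell_2$ and $\ell_4$. This fixed space is uniformly convex (Day, 1941).

The sum of two uniformly nonsquare spaces is uniformly nonsquare under any absolute normalized norm on $\mathbb R^2$ other than $\ell_1$ and $\ell_\infty$ (Kato, Saito and Tamura, 2004). So $\mathcal F$ is $\eta$-nonsquare, with $\eta$ independent of $n$.

*Its Gel'fand widths are large.* Taking $x_0=\phi_i$ and all other components zero shows that $(0,\rho\phi_i/\sqrt2)\in\mathcal F_0$. If $P$ is an orthogonal projection of rank $m\le nJ$, some $i$ has $\|P(0,\phi_i)\|^2\le nJ/L\le1/2$. Then
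$$\tfrac12\sqrt{nJ}\,(I-P)(0,\phi_i)\in\mathcal F\cap\ker P .$$
Thus $(d^m)^2\ge nJ/8$ for $m\le nJ$, and $G(1)\ge nJ/8$.

*Its least squares risk is small.* Write $y=f+z$, where $f=u_0+t_0$ with $u_0\in\mathcal F_0$ and $\|t_0\|\le b$. Let $\hat u$ minimize $\|y-u\|+b|u|_0/2$ over $\mathcal F_0$. The projection $\hat f$ of $y$ on $\mathcal F$ lies within $b$ of $\hat u$.

Let $u_*\in\mathcal F_0$ minimize $|\cdot|_0$ on the ball of radius $C_2\sqrt n$ about $u_0$, and put $h=\hat u-u_*$. Apply (16) to $g=u_0-\hat u$. The point $\hat u+g'$ lies in that ball, so
$$|u_*|_0-|\hat u|_0\le C(\|h\|+\sqrt n)/\rho .$$
Since $b/\rho=\sqrt{n/L}$, the definition of $\hat u$ gives
$$\|y-\hat u\|-\|y-u_*\|\le\min\big\{b,\ C\sqrt{n/L}\,(\|h\|+\sqrt n)\big\}.$$
The sum of these two distances is $\lesssim\|z\|+\sqrt n$. Multiply by that sum and expand the squares, using $\|f-u_*\|\lesssim\sqrt n$. This gives
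$$\|h\|^2\le4\langle z,h\rangle+Cn(1+\|z\|^2/L).$$
The last $L$ coordinates of any point of $2\mathcal F_0$ have $\ell_{4/3}$ norm $\lesssim\rho2^J$. Hence
$$E\sup_{h\in2\mathcal F_0}\{4\langle z,h\rangle-\|h\|^2/2\}\lesssim n+\rho2^JL^{1/4}\lesssim n+Jn^{15/16}\lesssim n .$$
It follows that $E\|h\|^2\lesssim n$, and so $R^*_{LS}(1)\lesssim n$. Theorem 3 is proved. □

This example also shows that regularity cannot be omitted from Theorem 1.

### 8.3 What is not covered

Our lower bounds use both centrosymmetry and nonsquareness. They do not apply to monotone or convex functions, or to $L_1$ and $L_\infty$ balls. They concern least squares over $\mathcal F$ itself, and do not address penalized estimates with a tuned parameter. At $\alpha=1/2$, Corollary 1 proves inefficiency without fixing the power of the logarithm. For a given class, (4) and (9) reduce that power to the evaluation of the single Gaussian average $M$.

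## References

[1] Aolaritei, L., Jordan, M.I., Pathak, R. and Ulichney, A. (2025) Revisiting mean estimation over $\ell_p$ balls: is the MLE optimal? Preprint.

[2] Birgé, L. and Massart, P. (1993) Rates of convergence for minimum contrast estimators. *Probab. Theory Related Fields* **97**.

[3] Birman, M.S. and Solomjak, M.Z. (1967) Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$. *Mat. Sbornik* **73**.

[4] Carl, B. (1981) Entropy numbers, s-numbers, and eigenvalue problems. *J. Funct. Anal.* **41**.

[5] Chatterjee, S. (2014) A new perspective on least squares under convex constraint. *Ann. Statist.* **42**.

[6] Day, M.M. (1941) Some more uniformly convex spaces. *Bull. Amer. Math. Soc.* **47**.

[7] Donoho, D.L. (1990) Gel'fand n-widths and the method of least squares. Technical Report 282, Department of Statistics, University of California, Berkeley.

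[8] Dudley, R.M. (1967) The sizes of compact subsets of Hilbert space and continuity of Gaussian processes. *J. Funct. Anal.* **1**.

[9] Gordon, Y. (1985) Some inequalities for Gaussian processes and applications. *Israel J. Math.* **50**.

[10] Gordon, Y. (1988) On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$. *Lecture Notes in Math.* **1317**.

[11] James, R.C. (1964) Uniformly non-square Banach spaces. *Ann. of Math.* **80**.

[12] Jawerth, B., Rochberg, R. and Weiss, G. (1986) Commutator and other second order estimates in real interpolation theory. *Ark. Mat.* **24**.

[13] Kalton, N.J. (1978) The three space problem for locally bounded F-spaces. *Compositio Math.* **37**.

[14] Kalton, N.J. and Peck, N.T. (1979) Twisted sums of sequence spaces and the three space problem. *Trans. Amer. Math. Soc.* **255**.

[15] Kato, M., Saito, K.-S. and Tamura, T. (2004) Uniform non-squareness of $\psi$-direct sums of Banach spaces. *Math. Inequal. Appl.* **7**.

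[16] Kühn, T. (1982) $\gamma$-Radonifying operators and entropy ideals. *Math. Nachr.* **107**.

[17] Kur, G., Gao, F., Guntuboyina, A. and Sen, B. (2024) Convex regression in multidimensions: suboptimality of least squares estimators. *Ann. Statist.* **52**.

[18] Liaw, C., Mehrabian, A., Plan, Y. and Vershynin, R. (2017) A simple tool for bounding the deviation of random matrices on geometric sets. *Lecture Notes in Math.* **2169**.

[19] Pajor, A. and Tomczak-Jaegermann, N. (1986) Subspaces of small codimension of finite-dimensional Banach spaces. *Proc. Amer. Math. Soc.* **97**.

[20] Prasadan, A. and Neykov, M. (2024) Some facts about the optimality of the LSE in the Gaussian sequence model with convex constraint. arXiv:2406.05911.

[21] *Risk and bias of least squares in convex and Lipschitz regression* (2026). arXiv:2612.35456.

[22] Shang, Z. (2026) On the instance-specific sharp rates for constrained least squares estimators in the sequence model. arXiv:2611.11959.

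[23] Talagrand, M. (2014) *Upper and Lower Bounds for Stochastic Processes.* Springer.

[24] Tsybakov, A.B. (2009) *Introduction to Nonparametric Estimation.* Springer.

[25] van de Geer, S. (1990) Estimating a regression function. *Ann. Statist.* **18**.

[26] Zhang, L. (2013) Nearly optimal minimax estimator for high-dimensional sparse linear regression. *Ann. Statist.* **41**.
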